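# Convex ranking structures can be exponentially far from supermodular ones

Claude

*Autonomous unpublished manuscript*

**Abstract** In the ranking model of Faigle, Kern and Peis, a structure is convex if and only if its greedy algorithm is optimal for all non-negative costs. A form of monotone supermodularity on a consecutive order is sufficient for this. We show that it is not even approximately necessary. We construct convex structures on $n=6k+1$ elements whose best approximation by a supermodular system on the same ground set has ratio exactly $2^k$, although the sets, the order and the valuation of that system may be chosen freely. For sums of arbitrarily many such systems, the best ratio is exactly $(4/3)^k$. It remains at least $(8/7)^k$ if coordinate projections of box-TDI polyhedra are admitted as summands. Since the ratio $2^n$ can always be achieved, the worst case is $2^{\Theta(n)}$. For costs between $1$ and $M$, a suitable $k$ forces the ratio $\Omega(M/\log M)$, while a single constraint achieves $M$.

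## 1 Introduction

Since Edmonds' work on polymatroids [4], the standard way to prove a greedy algorithm correct has been to find a sub- or supermodular function behind it. The lattice polyhedra of Hoffman and Schwartz [10] and the model of Frank [8] carry this idea from the Boolean lattice to ordered set families. One is led to ask how much of the success of the greedy algorithm such functions can explain.

The ranking model of Faigle, Kern and Peis [6] makes the question precise. They attach to the greedy algorithm a functional that generalizes the Lovász extension [11], and prove that the algorithm is always optimal exactly when this functional is concave [6, Theorem 5.1]. The underlying structure is then called *convex*. They also give a sufficient condition, which extends Frank's: a form of monotone supermodularity on a consecutive order [6, Theorem 6.1]. They propose convex structures as a notion of discrete convexity that does not rest on supermodularity and differs from Murota's theory [13].

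Some separations are known. Hoffman, Kolen and Sakarovitch [9] solve linear programs with totally balanced matrices greedily, and these matrices need not be totally unimodular. Matuschke and Peis [12] give planar networks whose paths admit no consecutive submodular lattice order. Such results concern one fixed system of constraints. They leave open whether additional constraints and a different valuation can always produce a supermodular system with nearly the same optimal values.

Our main result is that they cannot. We exhibit convex structures with $n=6k+1$ elements and all right-hand sides equal to $1$ for which every supermodular system on the same ground set is off by a factor of at least $2^k$. Monotonicity is not needed for this bound. Sums of any number of supermodular systems are off by at least $(4/3)^k$ (Theorem 4.1). Both bounds are attained (Sect. 6). Moreover, an exact description as an intersection of supermodular systems needs at least $(4/3)^k$ of them (Corollary 4.1).

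The gap persists, with base $8/7$, for sums of positively homogeneous functionals that are integrally concave in the sense of Favati and Tardella [7]. These include the value functions of box-TDI polyhedra, and hence those of totally unimodular systems, lattice polyhedra and submodular flows [5]. We derive this from a dichotomy: the series powers of an arbitrary set family are either all integrally concave or exponentially far from all such sums (Theorem 5.1).

The bounds have the best possible order in two respects. Every combinatorial linear program is within a factor $2^n$ of a Lovász extension. For costs between $1$ and $M$, it is within a factor $M$ of a program with one constraint, and our examples force the factor $\Omega(M/\log M)$ (Theorem 5.2).

The closest quantitative results known to us come from Boolean function evaluation. Deshpande, Hellerstein and Kletenik [3] and Bach et al. [1] show that an integer-valued monotone submodular function certifying a read-once formula may need exponentially large values. As in their examples, our losses multiply over disjoint blocks. Monotone read-once formulas, however, are series-parallel networks, which the supermodular model of [6] represents exactly. We need an obstruction that survives every choice of the order.

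Throughout, an approximating system attaches each cost coefficient to a single variable. It may have any number of further variables of cost zero. The restriction is necessary for our examples (Sect. 6.3), and we claim no bound for general linear extensions.

## 2 Value functions and approximations

Let $N$ be a set of $n$ elements, $\mathcal F$ a non-empty family of non-empty subsets of $N$, and $v:\mathcal F\to\mathbb R$ a valuation. As in [6], we write $\mathcal F(X)=\{F\in\mathcal F\mid F\subseteq X\}$ and
$$\mathbb P_+(v)=\{x\in\mathbb R^N_+\mid x(F)\ge v(F)\ \ \forall F\in\mathcal F\}.$$
A *packing under* $c\in\mathbb R^N_+$ is a vector $y\in\mathbb R^{\mathcal F}_+$ with $\sum_{F\ni p}y_F\le c_p$ for all $p\in N$. Its *weight* is $\sum_F y_F$. By linear programming duality, the *value function* of $v$ is
$$f_v(c)=\min\{\langle c,x\rangle\mid x\in\mathbb P_+(v)\}=\max\{\langle v,y\rangle\mid y\text{ is a packing under }c\}.$$

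A *ranking function* $\mu$ picks for each $X\subseteq N$ a set $\mu(X)\in\mathcal F(X)\cup\{\emptyset\}$ of largest value, where $v(\emptyset)=0$. The greedy algorithm starts with $X=N$ and $y=0$. As long as $\mu(X)\neq\emptyset$, it raises $y_{\mu(X)}$ until the constraint of some $p\in\mu(X)$ is tight, and removes one such $p$ from $X$. By [6, Theorem 5.1], $(\mathcal F,v,\mu)$ is *convex* exactly when the resulting packing is optimal for every $c\ge0$. The greedy functional then agrees with $f_v$ on $\mathbb R^N_+$.

By a *functional* we mean a concave, positively homogeneous map $f:\mathbb R^N_+\to\mathbb R_+$. Functionals are superadditive and hence monotone. We abbreviate $f(X)=f(\mathbf 1_X)$, where $\mathbf 1_X$ is the incidence vector of $X$. Every value function is a functional, and $v(F)\le f_v(F)$ holds for all $F\in\mathcal F$.

We call $f$ an *$\alpha$-approximation* of $g$ if
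$$g(c)\le f(c)\le\alpha\, g(c)\qquad\text{for all }c\in\mathbb R^N_+.$$
Thus $f_w$ is an $\alpha$-approximation of $f_v$ if and only if $\alpha\mathbb P_+(v)\subseteq\mathbb P_+(w)\subseteq\mathbb P_+(v)$. Sums of value functions correspond to Minkowski sums of polyhedra.

Two elementary approximations serve as benchmarks.

**Proposition 2.1** *Let $v\ge0$.*

(a) *The set function $w(X)=\sum_{F\in\mathcal F(X)}v(F)$ is non-decreasing and supermodular, and $f_w$ is a $|\mathcal F|$-approximation of $f_v$. In particular, it is a $2^n$-approximation.*

(b) *The value function $f$ of the single constraint $x(N)\ge Mf_v(N)$ satisfies $f_v\le f\le Mf_v$ on $[1,M]^N$.*

*Proof* The indicator of the condition $F\subseteq X$ is non-decreasing and supermodular in $X$. We have $w\ge v$ on $\mathcal F$, and every $x\in\mathbb P_+(v)$ satisfies $w(X)\le|\mathcal F|\,x(X)$. This proves (a). For (b), combine $f(c)=Mf_v(N)\min_p c_p$ with
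$$f_v(N)\min_p c_p\le f_v(c)\le f_v(N)\max_p c_p.\qquad\square$$

## 3 Series powers

### 3.1 Convexity of powers

Let $\mathcal C$ be a non-empty family of non-empty subsets of a finite set $W$, and let $\tau$ be the value function of the valuation $1$ on $\mathcal C$. Take disjoint copies $W_1,\dots,W_k$ of $W$, called *blocks*, and one further element $z$. The $k$-th *series power* of $\mathcal C$ is the family
$$\mathcal C^k=\bigl\{\{z\}\cup C_1\cup\dots\cup C_k\ \bigm|\ C_j\text{ is a member of the copy of }\mathcal C\text{ in }W_j\bigr\}$$
on $N=\{z\}\cup W_1\cup\dots\cup W_k$. Let $\tau_k$ be the value function of the valuation $1$ on $\mathcal C^k$. We write $c^j$ for the restriction of $c$ to $W_j$.

A ranking function for $(\mathcal C,1)$ induces one for $(\mathcal C^k,1)$: if $X$ contains a member of $\mathcal C^k$, take $z$ together with the ranked set of each $X\cap W_j$.

**Lemma 3.1** *We have $\tau_k(c)=\min\{c_z,\tau(c^1),\dots,\tau(c^k)\}$. If $(\mathcal C,1,\mu)$ is convex, then so is $(\mathcal C^k,1)$ with the induced ranking function.*

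*Proof* A packing of weight $t$ satisfies $t\le c_z$ and projects to a packing of weight $t$ in each block. Conversely, packings $y^1,\dots,y^k$ in the blocks with a common weight $t\in(0,c_z]$ yield the packing $t^{1-k}y^1_{C_1}\cdots y^k_{C_k}$ of weight $t$.

If the greedy algorithm stops by removing $z$, its packing has weight $c_z$. Otherwise it stops because some $X\cap W_j$ no longer contains a member of $\mathcal C$. The ranked set in $W_j$ changes only when an element of $W_j$ is removed. Merging the steps between these removals gives a complete run of the greedy algorithm for $\mathcal C$ and $c^j$, so the weight is $\tau(c^j)$. In both cases the packing is optimal. $\square$

Call $X\subseteq N$ *null* if it contains no member of $\mathcal C^k$. Then $\tau_k(X)=0$ for null sets and $\tau_k(X)=1$ for all others. For a functional $f$ on $N$, put
$$\eta(f)=\max\{f(X)\mid X\text{ is null}\}.$$
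If $f\le\alpha\tau_k$, then $\eta(f)=0$. The case $\eta(f)>0$ is needed only in Sect. 5.3.

### 3.2 The claw

The *claw* $\mathcal K$ has the ground set $\{p_1,p_2,p_3,q_1,q_2,q_3\}$ and the four members
$$E_1=\{p_1,q_1\},\quad E_2=\{p_2,q_2\},\quad E_3=\{p_3,q_3\},\quad T=\{p_1,p_2,p_3\}.$$
We rank them in this order and write $Q=\{q_1,q_2,q_3\}$. A *covering triple* is a set other than $Q$ that contains exactly one element of each $E_i$. There are seven covering triples, and each meets all members of $\mathcal K$.

**Lemma 3.2** *The claw with the valuation $1$ is convex. Its value at $c$ is the least cost $c(B)$ of a covering triple $B$.*

*Proof* The algorithm uses $E_1,E_2,E_3$ in turn and removes one element from each. If one of these elements lies in $T$, it stops, and we let $B$ be the removed triple. Otherwise it uses $T$, removes some $p_l$ and stops, and we let $B=\{p_l\}\cup(Q\setminus\{q_l\})$.

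In both cases $B$ is a covering triple of tight elements, and each set used meets $B$ exactly once. So the packing has weight $c(B)$. Every covering triple gives a feasible primal solution, and the claim follows from weak duality. $\square$

Hence $\mathcal K^k$ is a convex structure on $n=6k+1$ elements. We denote its polyhedron by $P_k$ and its greedy functional by $\kappa_k$. Lemmas 3.1 and 3.2 give
$$\kappa_k(c)=\min_{B\in\mathcal B}c(B),\tag{1}$$
where $\mathcal B$ consists of $\{z\}$ and the $7k$ covering triples of the blocks.

*Remark* The incidence matrix of $\mathcal K^1$ is totally balanced, so the case $k=1$ belongs to the theory of [9]. Its columns $z,p_1,p_2,p_3$ form a familiar totally balanced matrix with determinant $\pm2$.

## 4 Uncrossing

### 4.1 Uncrossable systems

Let $\mathcal G$ be a family of non-empty subsets of $N$ with a partial order $\preceq$ and a valuation $w:\mathcal G\to\mathbb R$. We call $(\mathcal G,\preceq,w)$ *uncrossable* if the following two conditions hold.

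(C) $G\preceq H\preceq G'$ implies $G\cap G'\subseteq H$.

(U) For any incomparable $G,H\in\mathcal G$ with $G\cap H\ne\emptyset$, there are $G\wedge H,\ G\vee H\in\mathcal G(G\cup H)$ with $G\wedge H\preceq G,H\preceq G\vee H$ and
$$w(G\wedge H)+w(G\vee H)\ge w(G)+w(H).$$

Every system that satisfies the hypotheses of [6, Theorem 6.1] is uncrossable. We do not require $w$ to be monotone or non-negative. Additional elements of cost zero give nothing new: they merely restrict a system on a larger ground set to $\mathcal G(N)$, which is again uncrossable.

We use two standard facts about a pair as in (U). First, an element of both $G\wedge H$ and $G\vee H$ lies in $G\cap H$ by (C). Hence (*cf.* [6, Lemma 6.1])
$$\mathbf 1_{G\wedge H}+\mathbf 1_{G\vee H}\le\mathbf 1_G+\mathbf 1_H.\tag{2}$$
Second, list $\mathcal G$ along a linear extension of $\preceq$ and give the $i$-th set the potential $\omega=2^i$. Since $G\vee H$ comes strictly after both $G$ and $H$,
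$$\omega(G\wedge H)+\omega(G\vee H)>\omega(G)+\omega(H).\tag{3}$$

### 4.2 Lower bounds

Fix an uncrossable system on the ground set $N$ of $\mathcal K^k$, and write $f=f_w$ and $\eta=\eta(f)$. Define the non-decreasing set function
$$u(X)=\max\bigl(\{0\}\cup\{w(G)-\eta\mid G\in\mathcal G(X)\}\bigr).$$
Call $G\in\mathcal G$ *heavy* if $w(G)>\eta$. Because $w(G)\le f(G)$, a heavy set is not null. So it contains $z$ and a member of the claw in every block.

**Lemma 4.1** *Let $W$ be a block and $Y\subseteq N\setminus W$. Then there are distinct members $C,D$ of the claw in $W$ with*
$$u(Y\cup C)+u(Y\cup D)\le u(Y\cup W).$$

*Proof* Write $u_C=u(Y\cup C)$ and $U=u(Y\cup W)$, and suppose that $u_C+u_D>U$ for all $C\ne D$. Since $u_D\le U$, every $u_C$ is positive.

For each of the four members $C$, choose $G_C\in\mathcal G(Y\cup C)$ with $w(G_C)-\eta=u_C$. Among all such choices, take one that maximizes $\sum_C\omega(G_C)$. Each $G_C$ is heavy, so $z\in G_C$ and $G_C\cap W=C$. We claim that the four sets form a chain.

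Assume that $G_C$ and $G_D$ are incomparable. They share $z$, so (U) provides a meet and a join, say $H$ and $H'$. These satisfy
$$(w(H)-\eta)+(w(H')-\eta)\ge u_C+u_D>U.\tag{4}$$
Both sets lie in $Y\cup W$, so each term on the left is at most $U$. Both terms are therefore positive, and $H$ and $H'$ are heavy.

The only members of the claw inside $C\cup D$ are $C$ and $D$. Hence each of $H,H'$ contains one of them. They cannot both contain $C$, since (2) would then fail at an element of $C\setminus D$. Likewise, they cannot both contain $D$. So we may name them such that $H\supseteq C$ and $H'\supseteq D$, and (2) forces
$$H\cap W=C\quad\text{and}\quad H'\cap W=D.$$
It follows that $w(H)-\eta\le u_C$ and $w(H')-\eta\le u_D$, and (4) shows that both are equalities. Thus $H,H'$ may replace $G_C,G_D$. By (3), this contradicts our choice and proves the claim.

In the chain, $G_T$ has at most two neighbours. So some $G_{E_j}$ lies between $G_T$ and some $G_{E_i}$ with $i\ne j$. But $p_i$ belongs to $G_T\cap G_{E_i}$ and not to $G_{E_j}$, which contradicts (C). $\square$

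**Proposition 4.1** *The value function $f$ of an uncrossable system on $N$ satisfies*
$$\min_{F\in\mathcal K^k}f(F)\le 2^{-k}f(N)+2\eta(f),\tag{5}$$
$$\frac1{4^k}\sum_{F\in\mathcal K^k}f(F)\le\Bigl(\frac34\Bigr)^kf(N)+2\eta(f).\tag{6}$$

*Proof* In the notation of Lemma 4.1, two of the four numbers $u_C$ sum to at most $U$, and the other two are at most $U$ each. So their minimum is at most $U/2$ and their average is at most $3U/4$. Starting from $N$ and replacing one block at a time by a member of the claw, we obtain
$$\min_F u(F)\le2^{-k}u(N)\quad\text{and}\quad\frac1{4^k}\sum_Fu(F)\le\Bigl(\frac34\Bigr)^ku(N).$$

Clearly $u(N)\le f(N)$. It remains to see that $f(F)\le u(F)+2\eta$. In a packing under $\mathbf 1_F$, the sets containing $z$ have total weight at most $1$ and values at most $u(F)+\eta$. The other sets contribute at most $f(N\setminus\{z\})\le\eta$. $\square$

**Theorem 4.1** *Let $f$ be an $\alpha$-approximation of the greedy functional $\kappa_k$.*

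(a) *If $f$ is the value function of an uncrossable system on $N$, then $\alpha\ge2^k$.*

(b) *If $f$ is a finite sum of such value functions, then $\alpha\ge(4/3)^k$.*

*Both bounds are attained with systems that satisfy the hypotheses of* [6, Theorem 6.1].

*Proof* We have $f(N)\le\alpha$ and $f(F)\ge1$ for all $F\in\mathcal K^k$. Every summand of $f$ is at most $\alpha\kappa_k$ and so vanishes on null sets. Now (a) follows from (5), and (b) follows by adding the inequalities (6) for the summands. The matching constructions are given in Sects. 6.1 and 6.2. $\square$

**Corollary 4.1** *Let $w_1,\dots,w_s$ be the valuations of uncrossable systems on $N$ with*
$$\alpha P_k\subseteq\mathbb P_+(w_1)\cap\dots\cap\mathbb P_+(w_s)\subseteq P_k.$$
*Then $s\alpha\ge(4/3)^k$.*

*Proof* The first inclusion gives $f_{w_j}\le\alpha\kappa_k$ for each $j$. The Minkowski sum of the polyhedra $\mathbb P_+(w_j)$ lies in their intersection, so the second inclusion gives $\sum_jf_{w_j}\ge\kappa_k$. Hence this sum is an $s\alpha$-approximation of $\kappa_k$. $\square$

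## 5 Rounding

### 5.1 Integrally concave functionals

A *rounding* of $c\ge0$ is a random integer vector $Z$ with $\lfloor c\rfloor\le Z\le\lceil c\rceil$ and $\mathbb EZ=c$. A functional $f$ is *integrally concave* if every $c\ge0$ has a rounding with
$$f(c)\le\mathbb Ef(Z).\tag{7}$$
Equality then holds by concavity. This is the concave version of the integral convexity of [7] (see also [13]).

A rational polyhedron is *box-TDI* if it has a description that is totally dual integral after the addition of arbitrary rational bounds on the variables. We need the following part of a theorem of Cook [2] (see also [14, Chap. 22]).

> If $R$ is box-TDI and $d$ is a rational objective vector, then there is an integer vector $\tilde d$ with $\lfloor d\rfloor\le\tilde d\le\lceil d\rceil$ such that every point of $R$ that is optimal for $d$ is optimal for $\tilde d$.

The next lemma collects two consequences of standard arguments.

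**Lemma 5.1** *The following functionals are integrally concave.*

(a) *$f(c)=\min\{\sum_{p\in N}c_px_p\mid x\in R\}$, where $N'\supseteq N$ and $R\subseteq\mathbb R^{N'}$ is a non-empty box-TDI polyhedron on which $x_p\ge0$ for all $p\in N$.*

(b) *The value function of an uncrossable system whose sets of positive value have a common element.*

*Proof* (a) Extend $c$ by zeros and let $x^*$ be optimal for $c$. Let $\Gamma$ be the rational cone of all objectives that are minimized at $x^*$. The optimal value is linear on $\Gamma$, so it suffices to show that every vertex $d$ of the polytope $\Gamma\cap[\lfloor c\rfloor,\lceil c\rceil]$ is integral.

The vector $d$ lies in the relative interior of the normal cone $\Gamma'\subseteq\Gamma$ of its optimal face. Cook's vector $\tilde d$ lies in $\Gamma'$ and agrees with $d$ in all integral coordinates of $d$. So $d\pm\varepsilon(\tilde d-d)$ belongs to the polytope for small $\varepsilon>0$, which implies $d=\tilde d$.

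(b) Among the optimal packings under $c$, choose $y$ to maximize $\langle\omega,y\rangle$. By (U), (2) and (3), any two intersecting sets in its support are comparable. Discarding the sets of non-positive value leaves an optimal packing supported on a chain. By (C), the incidence matrix $A$ of this chain has consecutive ones in each row and is totally unimodular. Hence the polytope
$$\{(y',s')\ge0\mid\lfloor c\rfloor\le Ay'+s'\le\lceil c\rceil\}$$
is integral. Write $(y,c-Ay)$ as the mean of a random vertex $(y',s')$. Then $Z=Ay'+s'$ is a rounding of $c$ with $f_w(Z)\ge\langle w,y'\rangle$, and (7) follows. $\square$

A *mixed sum* is a finite sum of functionals, each of which is integrally concave or the value function of an uncrossable system.

### 5.2 A dichotomy

We return to an arbitrary family $\mathcal C$ on $W$. The next lemma turns a loss under rounding in one block into an exponential loss in $\mathcal C^k$.

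**Lemma 5.2** *Let $t>0$ and $d\in\mathbb R^W_+$, and let $\lambda$ be a probability distribution on $\mathcal C$ with $t\sum_C\lambda_C\mathbf 1_C\le d$. Let $L$ be an integer upper bound on the entries of $(t,d)$. Assume that, for some $\theta\in(0,1)$, every rounding $(Z_0,Z)$ of $(t,d)$ satisfies*
$$\mathbb E\min\{Z_0,\tau(Z)\}\le\theta t.\tag{8}$$
*Draw $F\in\mathcal C^k$ by choosing its parts in the blocks independently according to $\lambda$. Then every integrally concave functional $f$ on $N$ satisfies*
$$\mathbb Ef(F)\le\theta^kf(N)+\frac{L}{t(1-\theta)}\,\eta(f).$$

*Proof* Identify $W$ with one of the blocks and fix $Y\subseteq N\setminus W$ with $z\in Y$. Put $U=f(Y\cup W)$ and $\eta=\eta(f)$. We first show that every vector $e$ with $0\le e\le L\mathbf 1_{Y\cup W}$ satisfies
$$f(e)\le U\min\{e_z,\tau(e|_W)\}+L\eta.\tag{9}$$

Round $e/L$ as in (7). The result is the incidence vector of a random set $X\subseteq Y\cup W$. If $\rho$ is the probability that $X$ is not null, then $f(e)/L\le U\rho+\eta$. A non-null set contains $z$, so $\rho\le e_z/L$. It also contains a member of $\mathcal C$ in $W$. Selecting one such member for each non-null outcome gives a packing of weight $\rho$ under $e|_W/L$. So $\rho\le\tau(e|_W)/L$, and (9) follows.

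Now let $c=t\mathbf 1_Y+d$. Superadditivity gives $f(c)\ge t\sum_C\lambda_Cf(Y\cup C)$. On the other hand, round $c$ as in (7) and apply (9) to each outcome. The coordinates in $\{z\}\cup W$ form a rounding of $(t,d)$, so (8) gives $f(c)\le\theta tU+L\eta$. Thus
$$\sum_C\lambda_Cf(Y\cup C)\le\theta f(Y\cup W)+\frac Lt\,\eta.$$
Apply this inequality to the $k$ blocks in turn and sum the geometric series. $\square$

*Example 5.1* For the claw, take $\lambda$ uniform, $t=L=2$ and $d=\mathbf 1_T+\frac12\mathbf 1_Q$. A rounding of $(t,d)$ has the form $(2,\mathbf 1_{T\cup S})$, where $S\subseteq Q$ and $\mathbb E|S|=3/2$. So $|S|\ge2$ has probability at most $3/4$.

If $S\subseteq\{q_i\}$, then every member of the claw inside $T\cup S$ contains $p_i$, and $\tau(T\cup S)\le1$. The left side of (8) is therefore at most $\frac34\cdot2+\frac14=\frac74$, and we may take $\theta=7/8$. Every integrally concave functional $f$ thus satisfies
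$$\frac1{4^k}\sum_{F\in\mathcal K^k}f(F)\le\Bigl(\frac78\Bigr)^kf(N)+8\eta(f).\tag{10}$$

**Theorem 5.1** *Let $\mathcal C$ be any non-empty family of non-empty subsets of a finite set.*

(a) *If $\tau_1$ is integrally concave, then so is $\tau_k$ for every $k$.*

(b) *Otherwise there is a constant $\theta\in(0,1)$, depending only on $\mathcal C$, such that $\alpha\ge\theta^{-k}$ holds whenever a mixed sum is an $\alpha$-approximation of $\tau_k$.*

*For the claw,* (b) *holds with $\theta=7/8$. In particular, no mixed sum approximates $\kappa_k$ with a ratio below $(8/7)^k$.*

*Proof* Let $\Gamma=\{(t,d)\ge0\mid t\le\tau(d)\}$ and consider the property

(R) every point of $\Gamma$ has a rounding with values in $\Gamma$.

Suppose that $\tau_1$ is integrally concave and $(t,d)\in\Gamma$. A rounding as in (7) satisfies $\mathbb E\min\{Z_0,\tau(Z)\}\ge t=\mathbb EZ_0$, so it takes its values in $\Gamma$. Hence (R) holds.

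Next we show that (R) makes every $\tau_k$ integrally concave. Given $c$, let $s=\tau_k(c)$. Let $\xi$ be uniform on $[0,1)$ and put
$$Z_0=\lfloor s+\xi\rfloor\quad\text{and}\quad Z_z=\lfloor c_z+\xi\rfloor\ge Z_0.$$
Each point $(s,c^j)$ lies in $\Gamma$, and all roundings of the number $s$ have the same distribution. So we can draw $Z^j$ conditionally on $Z_0$ such that $(Z_0,Z^j)$ is a rounding of $(s,c^j)$ with values in $\Gamma$. Then $(Z_z,Z^1,\dots,Z^k)$ is a rounding of $c$ at which $\tau_k$ is at least $Z_0$. This gives (7) and proves (a).

If $\tau_1$ is not integrally concave, then (R) consequently fails at some point $(t,d)\in\Gamma$, and necessarily $t>0$. The left side of (8) is less than $t$ for every rounding of this point. The distributions of these roundings form a compact set, so (8) holds for some $\theta\in(0,1)$. A packing of weight $t$ under $d$ provides the distribution $\lambda$. For the claw, Example 5.1 provides these data with $\theta=7/8$.

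Let the mixed sum $f$ be an $\alpha$-approximation of $\tau_k$. Each summand vanishes on null sets. In an uncrossable summand, all sets of positive value therefore contain $z$. By Lemma 5.1(b), all summands are integrally concave. Adding the inequalities of Lemma 5.2 yields
$$1\le\mathbb Ef(F)\le\theta^kf(N)\le\theta^k\alpha.\qquad\square$$

*Remark* By Lemma 3.1, any convex structure with the valuation $1$ can take the place of the claw in Theorem 5.1(b), provided that its first series power is not integrally concave.

### 5.3 Positive costs

So far we have used cost vectors with zero entries. We now show that the gap does not depend on them.

**Theorem 5.2** *Let $M\ge2$, and let $f$ be a mixed sum with $\kappa_k(c)\le f(c)\le\alpha\kappa_k(c)$ for all $c\in\{1,M\}^N$. Then*
$$\frac1\alpha\le\Bigl(\frac78\Bigr)^k+\frac{174k+9}{M}.$$
*For $k=\lceil\log_{8/7}M\rceil$, this gives $\alpha=\Omega(M/\log M)$.*

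*Proof* Put $c_X=M\mathbf 1_X+\mathbf 1_{N\setminus X}$. Every summand $g$ of $f$ satisfies
$$g(c_X)\le Mg(X)+n\,g(N).\tag{11}$$
Indeed, if $g$ is a value function, consider a packing under $c_X$. The sets inside $X$ contribute at most $Mg(X)$. The remaining sets have total weight at most $n$ and values at most $g(N)$. If $g$ is integrally concave, round $c_X/M$ as in (7). The outcome is a $(0,1)$-vector that differs from $\mathbf 1_X$ with probability at most $n/M$, and (11) follows again.

By (1), every null set avoids some $B\in\mathcal B$. Also,
$$Mf(N\setminus B)\le f(c_{N\setminus B})\le\alpha|B|.$$
Summation over the summands $g$ of $f$ therefore gives
$$\sum_g\eta(g)\le\sum_{B\in\mathcal B}f(N\setminus B)\le\frac{(21k+1)\alpha}{M}.\tag{12}$$

Every summand satisfies (10), by Example 5.1 or by (6). Moreover, $f(N)\le\alpha$, and $f(c_F)\ge\kappa_k(c_F)=M$ for all $F\in\mathcal K^k$. Combining (10), (11) and (12), we find
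$$M\le\frac1{4^k}\sum_{F\in\mathcal K^k}f(c_F)\le M\Bigl(\frac78\Bigr)^k\alpha+8(21k+1)\alpha+(6k+1)\alpha.$$
Division by $M\alpha$ completes the proof. $\square$

In view of Proposition 2.1(b), mixed sums improve on a single constraint by at most a logarithmic factor on these instances.

## 6 Examples

We now construct the systems that attain the bounds of Theorem 4.1.

Call $(\mathcal L,\preceq,w)$ a *monotone lattice system* if the following hold:

- $\mathcal L$ is a set family that forms a lattice under $\preceq$ and satisfies (C);
- the meet and the join of any two sets lie in their union;
- $w$ is non-negative, non-increasing and supermodular on this lattice.

If its members are non-empty, such a system satisfies the hypotheses of [6, Theorem 6.1], with all pairs taken as submodular pairs. In a single block we also allow the empty set as a member.

**Lemma 6.1** *Let $(\mathcal L_j,\preceq,w_j)$ be a monotone lattice system on $W_j$ for $j=1,\dots,k$. The sets $\{z\}\cup G_1\cup\dots\cup G_k$ with $G_j\in\mathcal L_j$, ordered blockwise and valued by $w_1(G_1)\cdots w_k(G_k)$, form a monotone lattice system.*

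*Proof* Everything except supermodularity is checked blockwise. It remains to recall that the product of two non-negative, non-increasing supermodular functions $g,h$ is supermodular (*cf.* [15]).

Let $g$ take the values $g_0,\ g_0+a,\ g_0+b$ at $G\vee H,\ G,\ H$, and let $h$ take the values $h_0,\ h_0+a',\ h_0+b'$ there. At $G\wedge H$ their values are at least $g_0+a+b$ and $h_0+a'+b'$. So the supermodular inequality for $gh$ holds with slack at least $ab'+a'b\ge0$. $\square$

### 6.1 A single system

Consider the pairs $(i,A)$ with $1\le i\le4$ and $A\subseteq\{p_j\mid j<i\}$. Under the componentwise order they form a lattice, with meet $(\min\{i,i'\},A\cap A')$ and join $(\max\{i,i'\},A\cup A')$. With $j$ ranging over $\{1,2,3\}$, represent $(i,A)$ by the set
$$G(i,A)=\{p_j\mid j\le i,\ p_j\notin A\}\cup\{q_j\mid j=i\}.$$

These 15 sets are distinct. The element $q_j$ occurs exactly when $i=j$, and $p_j$ occurs exactly when $i\ge j$ and $p_j\notin A$. Each of these conditions holds between any two comparable pairs that satisfy it. Each holds for a meet or a join only if it holds for one of the two pairs. So the first two requirements on a monotone lattice system are met.

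Give $G(i,A)$ the value
$$[\,i\le3\,]+[\,A=\emptyset\,],$$
where a bracket is $1$ if its condition holds and $0$ otherwise. Both terms are non-increasing and supermodular. A set of positive value contains $E_i$ or equals $T$. Conversely, $E_i=G(i,\{p_j\mid j<i\})$ and $T=G(4,\emptyset)$ have value at least $1$.

Lemma 6.1 now gives a valuation $w$ that is at least $1$ on $\mathcal K^k$, zero on null sets, and at most $2^k$ everywhere. Hence
$$2^kP_k\subseteq\mathbb P_+(w)\subseteq P_k,$$
and the bound of Theorem 4.1(a) is attained.

### 6.2 Sums and intersections

Omitting one member of the claw leaves a consecutive chain, namely $E_1\prec E_2\prec E_3$ or $E_i\prec T\prec E_j$. Omit one member in each block. By Lemma 6.1, the remaining subfamily of $\mathcal K^k$ with the valuation $1$ is a monotone lattice system. There are $4^k$ such subfamilies, and each $F\in\mathcal K^k$ lies in $3^k$ of them.

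Each of their value functions is at most $\kappa_k$. Restricting an optimal packing for $\mathcal K^k$ to the subfamilies shows that their sum is at least $3^k\kappa_k$. After scaling the valuations by $3^{-k}$, the sum is a $(4/3)^k$-approximation of $\kappa_k$. So the bound of Theorem 4.1(b) is attained as well.

Now draw $s=\lceil2k(4/3)^k\rceil$ of these subfamilies independently and uniformly. The expected number of members of $\mathcal K^k$ that lie in none of them is
$$4^k\bigl(1-(3/4)^k\bigr)^s\le4^ke^{-2k}<1.$$
Hence $P_k$ is the intersection of $s$ supermodular polyhedra. For $\alpha=1$, Corollary 4.1 is thus sharp up to a factor $O(k)$.

### 6.3 Repeated cost coefficients

By (1), $\kappa_k(c)$ is the length of a shortest path in a network of $7k+1$ parallel paths, in which each coefficient $c_p$ labels at most four arcs. Shortest path problems belong to the supermodular model [6, Sect. 6.4.1]. So our examples do have an exact supermodular description if a cost coefficient may be repeated inside one system. Theorem 4.1(b) shows that repeating it across any number of separate systems is not enough.

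We do not know whether every convex structure has a supermodular description with repeated coefficients and only polynomially many elements.
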